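\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{hyperref}

\newenvironment{proof}{\par\medskip\noindent{\bf Proof. }}{\hfill$\blacksquare$\par\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{hypo}{Hypothesis}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Sh}{\mathcal S}
\newcommand{\M}{\mathcal M}
\newcommand{\Lf}{\mathcal L}
\newcommand{\g}{\mathbf g}
\newcommand{\eps}{\varepsilon}

\title{Optimal Gaits for Driftless Swimmers with Tame Constraints:\\ Normality and Generic Periodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal swimming is usually studied among periodic shape changes. We ask whether periodicity is really optimal over long distances, for controllable driftless swimmers whose shape ranges over a closed manifold and obeys a nonholonomic constraint of constant rank. The obstacle is the presence of abnormal minimizers. We remove it for a class of constraints that we call tame. This class contains an open and dense set of constraints of each rank at least two, all constraints of codimension one, all constraints of step at most two and all principal connections. Under a tame constraint we prove three results. For every cost metric, the uniformly recurrent optimal gaits are normal extremals. For a $C^\infty$ generic metric, the minimal cost of a stroke increases with the displacement once the latter is large. For a $C^2$ open and dense set of metrics, the optimal gait is unique, periodic and hyperbolic. The last result is a nonholonomic counterpart of the $C^2$ version of Ma\~n\'e's conjecture, recently proved in the absence of constraints.
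\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
\subsection{Swimming over long distances}
Chambrion, Giraldi and Munnier \cite{CGM} describe swimmers in Stokes flows and in potential flows by the same data: a manifold of shapes, a metric measuring the cost, a linear constraint on the rate of deformation, and a 1-form giving the displacement. They prove that every displacement $\delta$ is produced by a cheapest stroke, of cost $\Phi(\delta)$. They show that $\Phi$ increases near $0$ when there is no constraint. They also observe numerically, on a shape manifold with a hole, that $\Phi$ need not be monotonic. Two questions arise when the distance becomes large. Does the best strategy consist in repeating a single stroke? Does the cost end up increasing with the distance? The first one was studied on a model problem by Giraldi and Jean \cite{GJ}.

Without constraints, the first question belongs to the theory of Mather \cite{Mather}. Ma\~n\'e \cite{Mane} conjectured that the minimizing measure of a generic Tonelli Lagrangian is carried by a periodic orbit or an equilibrium. After the closing lemmas of Figalli and Rifford \cite{FR}, the $C^2$ version of this conjecture was proved on surfaces by Contreras \cite{Co}, using \cite{CFR}, and very recently in every dimension \cite{C2}. These works use semiconcavity: two pieces of optimal trajectories at distance $d$ can be joined at an extra cost $O(d^2)$.

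Under a nonholonomic constraint, this estimate can fail along abnormal curves. Montgomery \cite{Mo} showed that a single constraint may produce length minimizers which solve no Euler--Lagrange equation. Such strictly abnormal minimizers resist perturbation, and they abound when the constraint has rank two \cite{LS}. Weak KAM theory has been extended to control systems \cite{AL,CM}, but the study of the Aubry set in \cite{CM} assumes that no singular minimizer exists. Abnormal invariant sets of a single-input system are considered in \cite{BM}. We know of no published result on generic periodicity under nonholonomic constraints.

\subsection{Contribution}
We consider controllable swimmers with a closed shape manifold and a \emph{tame} constraint of constant rank (Hypothesis~\ref{H2}). Tameness allows strictly abnormal minimizers. It holds for generic constraints of every rank at least two, and for the constraint which governs the orientation of a swimmer that is free to turn. An \emph{optimal gait} is, roughly speaking, an endless shape change no part of which can be improved. In this setting we prove the following:
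\begin{itemize}
\item Every uniformly recurrent optimal gait is a normal extremal, hence smooth (Theorem~\ref{T:normal}). No genericity of the metric is needed.
\item For a $C^\infty$ dense and $C^1$ open set of metrics, the function $\Phi$ is increasing at large distances and its slope has a positive limit (Theorem~\ref{T:regular}).
\item For a $C^2$ open and dense set of metrics, there is only one optimal gait. It repeats a simple stroke, and long optimal strokes stay near this stroke except along a bounded length (Theorem~\ref{T:periodic}).
\end{itemize}
The main new argument is the one behind the first point. Along a strictly abnormal curve, the cost can be lowered at first order while the endpoint drifts only at second order. Over a short time, correcting this drift may cost more than what was saved. We distribute the savings over $n$ consecutive arcs so that the drift stays bounded while the total saving grows like $\log n$.

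For the third point, we build a long stroke which is almost optimal and does not come too close to itself, and we raise the cost away from it. This plan comes from ergodic optimization \cite{BQ,QS,HLMXZ} and is followed in \cite{Co}. Averaging over a long period also plays a key role in \cite{C2}, to which the unconstrained case should be credited.

We do not treat state constraints, and we make no claim about periodicity in topologies finer than $C^2$. Our perturbations act on the abstract metric. We do not claim that they come from a modification of the body, nor that they respect its symmetries.

\subsection{Outline and Main Achievements}
Section~\ref{S:gaits} sets out the framework and the optimization problems. Normality is proved in Subsection~\ref{S:normal}. Its consequences for generic metrics and for $\Phi$ are drawn in Subsection~\ref{S:further}. Section~\ref{S:periodic} contains the proof of generic periodicity. Section~\ref{S:examples} lists tame constraints and applies the results to swimmers that can turn. The known facts about singular curves that we use are gathered in Appendix~\ref{A}.

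\section{Seeking optimal gaits}\label{S:gaits}
\subsection{Abstract Framework and Notation}
We use the swimmers $\mathscr S=(\Sh,\g,\mathcal Q,\mathbf s_{\mathsf i},\Lf)$ of \cite{CGM}, with the following conventions:
\begin{itemize}
\item $(\Sh,\g)$ is a compact connected Riemannian manifold without boundary, of dimension $N$, and $\mathbf s_{\mathsf i}\in\Sh$ is the shape at rest. Every shape is allowed. All the data are of class $C^\infty$.
\item The \emph{constraint} $\Delta=\ker\mathcal Q\subset T\Sh$ has constant rank. By a \emph{curve} we mean a Lipschitz curve tangent to $\Delta$, parameterized by arclength unless otherwise stated. An \emph{arc} is a curve defined on a compact interval. A \emph{stroke} is a nonconstant closed arc, with any base point.
\item An arc $y$ has length $\ell(y)$ and produces the displacement $\delta(y)=\int_y\Lf$. The increment of a function $f$ along the arc under consideration is written $[f]$.
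\end{itemize}
By Nash's theorem, we may regard $\Sh$ as a Riemannian submanifold of some $\R^m$. Covectors are identified with tangent vectors. The letters $C$ and $a$ stand for large and small positive constants, which may change from line to line.

\subsection{Geometric assumptions}
Let $(X_i)$ be a local orthonormal frame of $\Delta$. On $\M=\Sh\times\R$, set $Z_i=(X_i,\Lf(X_i))$. All our swimmers are controllable in the following sense.
\begin{hypo}\label{H1}
The fields $Z_i$ are bracket generating at every point of $\M$.
\end{hypo}
The Carnot--Carath\'eodory distances of $\Sh$ and $\M$ are then finite and continuous. In particular, any two shapes are joined by an arc of bounded length, and nearby shapes are joined by a short arc.

A \emph{weight} is a smooth function $w>0$ on $\Sh$. We set $F_w(x,v)=w(x)|v|-\Lf_x(v)$ and call
$$A_w(y)=\int F_w(y,\dot y)\,{\rm d}t$$
the \emph{excess} of the arc $y$. Let $\gamma$ be a curve and let $p(t)\in T_{\gamma(t)}\Sh$ be locally Lipschitz. On the submanifold $\Delta$ of $\R^{2m}$, consider the function
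\begin{equation}\label{EL}
\Lambda_t(x,v)=F_w(x,v)-p(t)\cdot v-\dot p(t)\cdot x .
\end{equation}
\begin{definition}
The curve $\gamma$ is a \emph{normal extremal} for $w$, with costate $p$, if $(\gamma(t),\dot\gamma(t))$ is a critical point of $\Lambda_t$ for almost every $t$. If this holds after the term $F_w$ is deleted from \eqref{EL}, then $p$ is an \emph{abnormal lift} of $\gamma$. A \emph{Goh lift} is a nonzero abnormal lift orthogonal to all the brackets $[X_i,X_j]$.
\end{definition}
These are the usual adjoint equations, written in $\R^m$. The abnormal lifts of a curve form a vector space. They are orthogonal to $\Delta$ and solve a linear differential equation with bounded coefficients. Up to a change of time, the normal extremals with their costates are the trajectories of
\begin{equation}\label{Ham}
H_w=\frac12\sum_i h_i^2-\frac12w^2,\qquad h_i=(p+\Lf)(X_i),
\end{equation}
in the level $H_w=0$. They satisfy $w\dot\gamma=\sum_ih_iX_i$ and $p\cdot\dot\gamma=F_w(\gamma,\dot\gamma)$.

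\begin{hypo}\label{H2}
For every curve $\gamma:\R\to\Sh$ which has a Goh lift, there is a constant $K$ such that all the abnormal lifts $\lambda,\mu$ of $\gamma$ satisfy
\begin{equation}\label{tame}
|\lambda(t)|\,|\mu(s)|\leqslant K\,|\lambda(s)|\,|\mu(t)|\qquad(s,t\in\R).
\end{equation}
\end{hypo}
A constraint satisfying Hypothesis~\ref{H2} is called \emph{tame}. The lifts may grow or decay in any manner, provided they all do so together. This property depends neither on $\g$ nor on $\Lf$.

\subsection{Statement of optimal problems}
The first two problems are taken from \cite{CGM}, where the problems involving energy or time are reduced to them.
\begin{problem}[Minimizing the length]\label{P1}
Determine the least length $\Phi(\delta)$ of a closed arc based at $\mathbf s_{\mathsf i}$ with displacement $\delta$.
\end{problem}
\begin{problem}[Maximizing the distance]
Determine $\Psi(l)=\max\{\delta:\Phi(\delta)\leqslant l\}$.
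\end{problem}
\begin{problem}[Maximizing the efficiency]\label{P3}
Determine the supremum $c$ of $\delta(y)/\ell(y)$ over all strokes, and the strokes, if any, which attain it.
\end{problem}
Problem~\ref{P1} has minimizers, and $\Phi$ is even and continuous. The efficiency $c$ is finite and positive. It depends continuously on $(\g,\Lf)$ for the uniform topology. \emph{In the proofs we replace $\g$ by $c^2\g$, so that $c=1$}, and we write $A=A_1=\ell-\delta$.

A weight $w$ is \emph{critical} if the infimum of $A_w/\ell$ over all strokes is zero. This means that the metric $w^2\g$ has efficiency $1$. An arc is an \emph{$\eps$-minimizer} of $A_w$ if no arc with the same endpoints lowers $A_w$ by more than $\eps$. When $\eps=0$, it is a \emph{minimizer}.
\begin{definition}
An \emph{optimal gait} is a curve $\gamma:\R\to\Sh$ all of whose arcs are minimizers of $c\,\ell-\delta$. It is \emph{uniformly recurrent} if the closure of its time translates, for locally uniform convergence, is a minimal set of the translation flow.
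\end{definition}
Optimal gaits are the analogue of the semi-static curves of Ma\~n\'e. Periodic ones are uniformly recurrent.

\subsection{First Properties of the Optimal Gaits}
\begin{lemma}\label{L:compact}
Let $(\g_n,\Lf_n)\to(w^2\g,\Lf)$ uniformly. Let $\gamma_n$ be $\eps_n$-minimizers of $\ell_{\g_n}-\int\Lf_n$, with $\eps_n\to0$ and $\ell(\gamma_n)\to R\in(0,\infty)$. After a linear change of time, a subsequence converges in $H^1$ to a minimizer of $A_w$ of length $R$.
\end{lemma}
\begin{proof}
A subsequence converges uniformly, with weakly convergent velocities, to some $\gamma$ tangent to $\Delta$ with $|\dot\gamma|\leqslant1$. Any arc $y$ joining the endpoints of $\gamma$ becomes a competitor for $\gamma_n$ once two short arcs are added. Hence $\limsup A_w(\gamma_n)\leqslant A_w(y)$. By lower semicontinuity, $\gamma$ is a minimizer and $A_w(\gamma_n)\to A_w(\gamma)$. The displacements converge, so $\int w(\gamma)=\int w(\gamma)|\dot\gamma|$. Therefore $|\dot\gamma|=1$, and the velocities converge strongly.
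\end{proof}
In particular, the optimal gaits form a compact set, on which locally uniform convergence implies convergence in $H^1_{\rm loc}$.

A continuous function $u$ on $\Sh$ is a \emph{potential} for $w$ if the \emph{reduced excess}
$$B_w(y)=A_w(y)-[u]$$
is nonnegative on every arc. It is then a potential for every larger weight. The reduced excess is additive and equals $A_w$ on strokes. An arc with $B_w\leqslant\eps$ is an $\eps$-minimizer. The next lemma is classical in the absence of constraints (see \cite{Bu} for the second point).
\begin{lemma}\label{L:potential}
\begin{enumerate}
\item Every critical weight $w$ has a potential, and there is a curve $\gamma:\R\to\Sh$ along which $B_w$ vanishes. In particular, optimal gaits exist.
\item The function $c\,\Phi(\delta)-\delta$ is nonnegative and bounded on $[0,\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u(x)$ be the infimum of $A_w$ over the arcs from $\mathbf s_{\mathsf i}$ to $x$. It is finite, because these arcs can be closed at bounded cost. It is continuous, and it is a potential by concatenation. Repeating strokes for which $A_w/\ell$ is small, we find arcs of length $2n$ with $B_w\leqslant1/n$. Lemma~\ref{L:compact} and a diagonal argument give $\gamma$.

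Take now $w=c=1$. Go from $\mathbf s_{\mathsf i}$ to $\gamma(0)$, follow $\gamma$ until time $\delta$, and come back. The displacement is $\delta+O(1)$, and the error can be corrected at bounded cost. Hence $\Phi(\delta)\leqslant\delta+C$. The lower bound follows from the definition of $c$.
\end{proof}
A stroke solves Problem~\ref{P3} if and only if its periodic extension is an optimal gait, since both conditions mean that $A=0$ on it.

Let $E$ denote the endpoint map (Appendix~\ref{A}). We call an arc \emph{nonsingular} if the differential of $(E,\delta)$ is onto. Such an arc has no nonzero abnormal lift, and every arc containing it is nonsingular.
\begin{definition}
A swimmer is \emph{regular} if each of its optimal gaits contains a nonsingular arc.
\end{definition}
\begin{lemma}\label{L:uniform}
Let the swimmer be regular, with $c=1$. There exist $R,a,\eps_1>0$ with the following property. If $\|\g'-\g\|_{C^0}+\|\Lf'-\Lf\|_{C^1}\leqslant3\eps_1$, then along every $\eps_1$-minimizer of $\ell_{\g'}-\int\Lf'$ of length $R$, the Gram matrix of $(E,\int\Lf')$ is at least $a\,{\rm Id}$. In particular, regularity is open for the $C^1$ topology.
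\end{lemma}
\begin{proof}
If there were a singular minimizer on $[-n,n]$ for every $n$, Lemma~\ref{L:compact} would give an optimal gait all of whose arcs are singular. So all the minimizers of some length $R$ are nonsingular. We conclude by Lemma~\ref{L:compact} and the continuity of the Gram matrix.
\end{proof}

\subsection{Normality of the Recurrent Gaits}\label{S:normal}
\begin{theorem}\label{T:normal}
Let $\mathscr S$ be a controllable swimmer with a closed shape manifold and a tame constraint. Then every uniformly recurrent optimal gait is a normal extremal for the constant weight $c$. In particular, there is a smooth optimal gait, and every solution of Problem~\ref{P3} is smooth.
\end{theorem}
\begin{proof}
Minimal sets of optimal gaits exist by compactness. Let $\mathcal N$ be one of them.

\emph{Step 1: the ranks are constant.} For $\gamma\in\mathcal N$ and a compact interval $I$, consider the coranks of ${\rm d}E$ and of ${\rm d}(E,A)$ along $\gamma|_I$. The first is the dimension of the space of abnormal lifts. The second exceeds it by one if the arc is normal, and equals it otherwise. Both are upper semicontinuous in $\gamma$ and nonincreasing in $I$. Their limits $k$ and $\hat k$, as $I$ increases to $\R$, are upper semicontinuous and invariant under translation. They are therefore constant on $\mathcal N$. By compactness there is $R$ such that these limits are attained for all $\gamma\in\mathcal N$ and all $I$ of length at least $R$. Every lift or costate on such an interval then extends to $\R$.

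If $\hat k=k+1$, we are done. Assume that $\hat k=k$, and fix $\gamma\in\mathcal N$. Its long arcs are minimizers which are not normal, so they have Goh lifts (Appendix~\ref{A}). Normalizing these lifts at time $0$ and passing to the limit, we get a Goh lift $\lambda_0$ on $\R$. Hence \eqref{tame} holds along $\gamma$.

\emph{Step 2: saving on one arc.} Set $x_j=\gamma(jR)$, and let $N_j\subset T_{x_j}\Sh$ be the space of the values at time $jR$ of the abnormal lifts. We claim that there are $s_0,C>0$, independent of $j$, with the following property. For $z\in N_j$ with $|z|\leqslant s_0$ and for $0\leqslant\sigma\leqslant s_0$, there exist $z'\in N_{j+1}$ and an arc from $\exp_{x_j}z$ to $\exp_{x_{j+1}}z'$, with excess $A(\gamma|_{[jR,(j+1)R]})-\sigma$, such that every abnormal lift $\lambda$ satisfies
\begin{equation}\label{step}
\big|\lambda((j+1)R)\cdot z'-\lambda(jR)\cdot z\big|\leqslant C\,|\lambda(jR)|\,(|z|^2+\sigma^2).
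\end{equation}
Indeed, start from $\exp_{x_j}z$ with the control $\dot\gamma+\nu$. Let $\Theta(z,\nu)\in T_{x_{j+1}}\Sh\times\R$ consist of the endpoint, read in exponential coordinates, and of the change of excess. Since the arc is not normal, the image of $\partial_\nu\Theta(0,0)$ is $N_{j+1}^\perp\times\R$. The corresponding Gram matrix is continuous and of constant rank on the compact set $\mathcal N$. Hence $\partial_\nu\Theta(0,0)$ has a uniformly bounded right inverse from its image into $L^\infty$.

The implicit function theorem gives $\nu$, with $\|\nu\|_\infty\leqslant C(|z|+\sigma)$, such that the component of $\Theta(z,\nu)$ in $N_{j+1}^\perp\times\R$ is $(0,-\sigma)$. We call $z'$ the remaining component. The pairing of $\lambda$ with a solution of the linearized control system is constant in time. Thus \eqref{step} follows from Taylor's formula.

\emph{Step 3: distributing the savings.} Set $m_j=1/|\lambda_0(jR)|$. By Gronwall's lemma, $m_{j+1}/m_j$ is bounded above and away from zero. Among $2n+1$ consecutive indices, choose one at which $m_j$ is least. It is an end of a block of $n+1$ of these indices. For infinitely many $n$ it is the same end. Reversing time and the sign of $\Lf$ if necessary, we may assume that it is the right end. We renumber the block $0,\dots,n$, so that $m_n\leqslant m_j$ on it. For a small $s\leqslant s_0$, define
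$$G_j=m_j+\dots+m_n,\qquad \sigma_j=s\,\frac{m_j}{G_j}\leqslant s .$$
Starting from $z_0=0$, we apply Step 2 with the savings $\sigma_0,\sigma_1,\dots$ and obtain $z_1,z_2,\dots$ Let us check by induction that $|z_j|\leqslant\sigma_j$, so that the construction continues up to $j=n$.

If $z_j\neq0$, take the lift $\lambda$ such that $\lambda(jR)=z_j/(m_j|z_j|)$. By \eqref{tame}, $|\lambda(iR)|\leqslant K/m_i$ for every $i$. Summing \eqref{step} and using the induction hypothesis,
$$\frac{|z_j|}{m_j}\leqslant 2CK\sum_{i<j}\frac{\sigma_i^2}{m_i}=2CKs^2\sum_{i<j}\frac{m_i}{G_i^2}\leqslant2CKs^2\sum_{i<j}\Big(\frac1{G_{i+1}}-\frac1{G_i}\Big)\leqslant\frac{2CKs^2}{G_j}.$$
This gives $|z_j|\leqslant\sigma_j$ as soon as $2CKs\leqslant1$, a condition independent of $n$.

Since $m_j\leqslant Cm_{j+1}$, we have $G_j\leqslant CG_{j+1}$. Therefore $\log(G_j/G_{j+1})\leqslant m_j/G_{j+1}\leqslant Cm_j/G_j$, and the total saving is
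$$\sum_{j<n}\sigma_j\geqslant\frac sC\log\frac{G_0}{m_n}\geqslant\frac sC\log(n+1).$$
The final point $\exp_{x_n}z_n$ can be joined to $x_n$ with bounded excess. For large $n$, this contradicts the minimality of $\gamma|_{[0,nR]}$.
\end{proof}
\begin{remark}
Estimate \eqref{step} is a discrete Riccati inequality. The choice of $\sigma_j$ imitates the construction of Hardy weights from a Green function \cite{KPP}. Its advantage is that it requires no information on the growth of the lifts.
\end{remark}

\subsection{Further Properties: Generic Metrics and the Distance-Cost Function}\label{S:further}
The following transversality argument is in the spirit of \cite{CJT}, but the constraint is kept fixed. Let $n_0=3N+2$, and let $\mathcal P$ be the space of polynomials of degree at most $n_0$ on $\R^m$.
\begin{lemma}\label{L:transverse}
For almost every $V\in\mathcal P$ and every constant $k$ such that $k+2V>0$ on $\Sh$, every nonconstant arc which is a normal extremal for $w=(k+2V)^{1/2}$ is nonsingular.
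\end{lemma}
\begin{proof}
We work in a chart. The vector field of \eqref{Ham} does not depend on $k$. Along it, $\dot x=\sum h_iX_i$, and $\dot h_i-X_iV$ is a function of $(x,p)$ which does not involve $V$. We append a covector $\lambda\in\R^{N+1}$ of $\M$, transported by the adjoint equation of the fields $Z_i$ with the controls $h_i$.

Let $Y$ be one of the $Z_i$ or an iterated bracket of them, and set $\alpha_i=\lambda([Z_i,Y])$. The derivative of $\lambda(Y)$ is $f_0=\sum\alpha_ih_i$. For $j\geqslant1$, the $j$-th derivative of $f_0$ has the form
$$f_j=\sum_i\alpha_i\,D^jV(X_i,\dot x,\dots,\dot x)+\tilde f_j,$$
where $\tilde f_j$ depends only on $(x,p,\lambda)$ and on the derivatives of $V$ of order less than $j$. The $n_0$-jet at $x$ of the restriction of $V\in\mathcal P$ to $\Sh$ is arbitrary. By this triangular structure, the map $(x,p,\lambda,V)\mapsto(f_1,\dots,f_{n_0})$ is a submersion where $h\neq0$ and $\alpha\neq0$. There, its zero set is a manifold of dimension $3N+1+\dim\mathcal P-n_0<\dim\mathcal P$, whose projection to $\mathcal P$ is negligible. We discard these projections for all $Y$ and finitely many charts.

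Suppose that a normal arc for one of the remaining $V$ is singular. Its lift to $\M$ then has a nonzero abnormal lift $\lambda$. By Hypothesis~\ref{H1}, there is a shortest bracket $[Z_i,Y]$ on which $\lambda$ does not vanish identically. Then $\lambda(Y)\equiv0$, so all the $f_j$ vanish, including at a time when $\alpha\neq0$. Since $|h|=w>0$, this has been excluded.
\end{proof}

\begin{theorem}\label{T:regular}
Let $\mathscr S$ be a controllable swimmer with a closed shape manifold.
\begin{enumerate}
\item If the constraint is tame, then $\mathscr S$ becomes regular after multiplying $\g$ by a suitable function, arbitrarily close to $1$ in the $C^\infty$ topology. Regularity persists under $C^1$ small changes of $(\g,\Lf)$.
\item If $\mathscr S$ is regular, the Lipschitz constant of $\Phi(\delta)-\delta/c$ on $[\delta_0,\infty)$ tends to $0$ as $\delta_0\to\infty$. In particular, for large $\delta_0$, the function $\Phi$ is increasing on $[\delta_0,\infty)$ and $\Psi$ is its continuous inverse on $[\Phi(\delta_0),\infty)$.
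\end{enumerate}
\end{theorem}
\begin{proof}
1. Take a small $V$ as in Lemma~\ref{L:transverse}. By continuity of the efficiency, $w=(k+2V)^{1/2}$ is critical for some $k$ with $|k-1|\leqslant2\max_\Sh|V|$. Suppose that all the arcs of some optimal gait of $w^2\g$ are singular. This property passes to limits of translates, hence to a uniformly recurrent gait. That gait is normal by Theorem~\ref{T:normal}, which contradicts Lemma~\ref{L:transverse}. Persistence was proved in Lemma~\ref{L:uniform}.

2. Set $D(\delta)=\Phi(\delta)-\delta$. A minimizer of Problem~\ref{P1} has length at least $\delta$ and excess $D(\delta)\leqslant C$. It therefore contains an arc of length $R$ with reduced excess $O(1/\delta)$, to which Lemma~\ref{L:uniform} applies when $\delta$ is large. Let $\nu$ be the image of $(0,1)$ under the right inverse of ${\rm d}(E,\delta)$ along this arc. For $|h|\leqslant a$, a change of control $h\nu+O(h^2)$ keeps the endpoints fixed and adds $h$ to the displacement. Hence
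$$D(\delta+h)\leqslant D(\delta)+|h|\,|{\rm d}A(\nu)|+Ch^2 .$$
As $\delta\to\infty$, the arcs subconverge in $H^1$ to nonsingular minimizers, along which ${\rm d}A$ vanishes on $\ker{\rm d}E$. So ${\rm d}A(\nu)\to0$. We apply the inequality, in both directions, to finer and finer subdivisions of an interval. This gives the statement on the Lipschitz constant, and the rest follows.
\end{proof}

\section{Periodicity}\label{S:periodic}
\subsection{Statement of the result}
\begin{definition}
A swimmer is \emph{stably periodic} if it is regular and if it has, up to translation in time, a single optimal gait, which repeats a simple stroke $\Gamma$ and lifts to a hyperbolic periodic orbit of $H_c$ in the level $H_c=0$.
\end{definition}
The stroke $\Gamma$ and its multiples are then the only solutions of Problem~\ref{P3}.
\begin{theorem}\label{T:periodic}
Let $\Delta$ be a tame constraint on a closed manifold, and consider the controllable swimmers with this constraint.
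\begin{enumerate}
\item Each of them becomes stably periodic after multiplying $\g$ by a suitable smooth function, arbitrarily close to $1$ in the $C^2$ topology.
\item Stable periodicity persists under $C^2$ small changes of $(\g,\Lf)$.
\item For a stably periodic swimmer and every $\eps>0$, the minimizers of Problem~\ref{P1} travel outside the $\eps$-neighborhood of $\Gamma$ along a length bounded independently of $\delta$.
\end{enumerate}
\end{theorem}
If the data are analytic, as in \cite{CGM}, then the factor in the first point can be chosen analytic. This follows from the second point and the density of analytic functions.

By Theorem~\ref{T:regular}, it is enough to prove the first point for a regular swimmer. Replacing $(\g,\Lf)$ by $(R^{-2}\g,R^{-1}\Lf)$, we may take $R=1$ in Lemma~\ref{L:uniform}. All the weights below will satisfy
\begin{equation}\label{range}
\|w-1\|_{C^2}\leqslant1,\qquad\|w-1\|_\infty\leqslant\eps_1\leqslant1/4,
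\end{equation}
and the constants $C$ and $a$ depend only on the swimmer.

\subsection{Local surgery}
A curve of length at least $1$ is \emph{good} for a weight $\bar w$ if it is a normal extremal for $\bar w$ and its unit arcs satisfy the Gram estimate of Lemma~\ref{L:uniform}. Its costate is then unique and bounded by $C$. By Hamilton's equations and \eqref{range}, the curve is bounded in $C^3$ and the costate in $C^2$.

We shall use the following criterion. Assume that the unit arcs of a curve of length at least $2$ satisfy $B_w\leqslant\eps_1$, for some weight $w$ with a potential. Assume also that its arcs of length $2$ locally minimize $A_{\bar w}$ with fixed endpoints. Then the curve is good for $\bar w$. Indeed, the multiplier rule gives costates on these arcs, and they agree on overlaps of length $1$. If the curve is closed, the costate is periodic.

\begin{lemma}\label{L:connect}
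Let $\gamma$ be good for $\bar w$, with costate $p$.
\begin{enumerate}
\item If $d=|x_0-\gamma(t)|+|x_1-\gamma(t+1)|\leqslant a$, there is a \emph{connecting arc} $y:[t,t+1]\to\Sh$ from $x_0$ to $x_1$, not necessarily of unit speed, such that $\|y-\gamma\|_{W^{1,\infty}}\leqslant Cd$ and
$$A_{\bar w}(y)=A_{\bar w}(\gamma|_{[t,t+1]})+p(t+1)\cdot(x_1-\gamma(t+1))-p(t)\cdot(x_0-\gamma(t))+O(d^2).$$
\item Let $\bar w=w+k$, where $k$ is a constant and $w$ has a potential $u$. Set $\beta=B_w(\gamma|_{[t-1,t+1]})+|k|$. If $d=|x-\gamma(t)|\leqslant a$, then
\begin{equation}\label{expansion}
|u(x)-u(\gamma(t))-p(t)\cdot(x-\gamma(t))|\leqslant C(d^2+\beta).
\end{equation}
Moreover, the connecting arc from $\gamma(t-1)$ to $x$ has length at most $2$ and satisfies $B_w\leqslant C(d^2+\beta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The arc is given by the implicit function theorem. Since $(\gamma,\dot\gamma)$ is a critical point of \eqref{EL}, we have $\Lambda_s(y,\dot y)-\Lambda_s(\gamma,\dot\gamma)=O(d^2)$. Integrating in $s$ gives the first point. Let $q$ be the quantity whose modulus appears in \eqref{expansion}. By the first point, the connecting arc from $\gamma(t-1)$ to $x$ has $B_w=-q+O(d^2+\beta)$, and the one from $x$ to $\gamma(t+1)$ has $B_w=q+O(d^2+\beta)$. Both are nonnegative, whence the second point.
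\end{proof}

\emph{Until the end of Subsection~\ref{S:lock}, we assume that Problem~\ref{P3} has no solution.} After decreasing $\eps_1$, every arc of length at most $2$ of a good curve, on which $B_w\leqslant\eps_1$, then satisfies
\begin{equation}\label{injective}
|\gamma(t)-\gamma(s)|\geqslant a|t-s| .
\end{equation}
For small $|t-s|$, this follows from the bound on the curvature. For the other values, a failure would produce by Lemma~\ref{L:compact} a closed minimizer of positive length, that is, a solution of Problem~\ref{P3}.

\subsection{Almost optimal strokes}
\begin{lemma}\label{L:gain}
For every integer $K\geqslant-1$ and all small $\eta,\eps>0$, there exist a critical weight $w$ and a stroke $Z$ such that
$$\|w-1\|_{C^2}\leqslant\eta,\qquad\|w-1\|_\infty\leqslant\eps,\qquad\ell(Z)\geqslant1,\qquad A_w(Z)\leqslant\eps\,\ell(Z)^{-K}.$$
\end{lemma}
\begin{proof}
For $K=-1$, take $w=1$ and repeat a stroke of nearly maximal efficiency. Let $K\geqslant0$, and let $w,Z$ be given by the statement for $(K-1,\eta/2,\eps')$. Write $\ell=\ell(Z)$ and $b=\eps'\ell^{-K}\leqslant\eps'$, so that $A_w(Z)\leqslant b\ell$. Let $\rho=(b/\eta')^{1/2}$, where $\eta'$ is a small multiple of $\eta$. The number $\rho$ is small when $\eps'$ is.

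By mollification, we find a smooth function $V$ with values in $[0,4b]$, which vanishes on $Z$, equals $4b$ at distance at least $\rho$ from $Z$, and satisfies $\|V\|_{C^2}\leqslant Cb/\rho^2=C\eta'$. The weight $w_1=w+V-k$ is critical for some $k\in[0,b]$. Let $y:\R\to\Sh$ be a curve along which $B_{w_1}=0$. It is good for $w_1$. On $[0,t]$, the excess $A_{w_1}(y)$ is bounded and $A_w(y)$ is bounded below, so $\int_0^tV(y)\leqslant bt+O(1)$. Hence, for any $M$, there is an interval of length $M\ell$ during half of which $y$ lies within $\rho$ of $Z$.

The $\rho$-neighborhood of $Z$ is covered by at most $2\ell/\rho$ balls of radius $2\rho$. During this interval, $y$ spends a time at least $M\rho/4$ in one of them. If the corresponding instants were all within $2$ of each other, then by \eqref{injective} they would lie in an interval of length $4\rho/a$. We take $M=20/a$, and obtain $s,t$ such that $2<t-s\leqslant M\ell$ and $|y(t)-y(s)|\leqslant4\rho$.

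We close $y|_{[s,t-1]}$ by the connecting arc from $y(t-1)$ to $y(s)$. By Lemma~\ref{L:connect}, the resulting stroke $Z_1$ satisfies $1\leqslant\ell(Z_1)\leqslant C\ell$ and
$$A_{w_1}(Z_1)\leqslant C\rho^2\leqslant C^{K+1}(\eps'/\eta')\,\ell(Z_1)^{-K}.$$
It remains to choose $\eps'$ small enough.
\end{proof}

\begin{definition}
Let $w$ be a weight with a potential, $k$ a constant, and $\gamma$ a stroke of length $T$ whose periodic extension is good for $w+k$. Given $r,\theta>0$, we call $(w,k,\gamma,r)$ a \emph{$\theta$-core} if
$$T\geqslant1/\theta,\qquad r\leqslant\theta^2,\qquad A_w(\gamma)+|k|\leqslant\theta r^2,$$
and if $|\gamma(t)-\gamma(s)|\geqslant r/\theta$ whenever $s$ and $t$ are at distance at least $1$ in $\R/T\mathbb Z$.
\end{definition}
The next proof is a variational form of the cutting procedure of \cite{HLMXZ}.
\begin{lemma}\label{L:core}
For all small $\eta,\theta>0$, there is a $\theta$-core with $\|w-1\|_{C^2}\leqslant\eta$ and $\|w-1\|_\infty\leqslant\theta$.
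\end{lemma}
\begin{proof}
Every stroke satisfies $|\delta(y)|\leqslant C\,\ell(y)\,{\rm diam}(y)$. So there is $d_0>0$ such that $A_w\geqslant\ell/2$ on the strokes of diameter less than $d_0$. Let $\theta'>0$ be small, let $K$ satisfy $(2/(2-\theta'))^K\geqslant2$, and take $w$ and $Z$ from Lemma~\ref{L:gain}. For $\kappa>0$, let $f(\kappa)$ be the minimum of $A_w+\kappa\ell$ over the strokes of diameter at least $d_0$. It is attained at some stroke $\gamma_\kappa$, and $f(\kappa)\geqslant2d_0\kappa$.

Write $\ell=\ell(Z)$ and $\kappa_i=2^i\eps\ell^{-K-1}$. Testing with $Z$ gives $f(\kappa_0)\leqslant2\kappa_0\ell$. If $A_w(\gamma_{\kappa_i})>\theta'f(\kappa_i)$, testing with $\gamma_{\kappa_i}$ gives $f(\kappa_{i+1})\leqslant(2-\theta')f(\kappa_i)$. If this happens for all $i<n$, then $(2/(2-\theta'))^n\leqslant\ell/d_0$, and therefore $2^n\leqslant(\ell/d_0)^K$. So there is a first index $n$ at which it does not happen. With $\kappa=\kappa_n$, $\gamma=\gamma_\kappa$, $f=f(\kappa)$ and $T=\ell(\gamma)$, we obtain
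$$A_w(\gamma)\leqslant\theta'f,\qquad\kappa T\leqslant f,\qquad0<f\leqslant2^{n+1}\kappa_0\ell\leqslant2\eps d_0^{-K}.$$
We also have $A(\gamma)\leqslant f+\eps T$. Since Problem~\ref{P3} has no solution, Lemma~\ref{L:compact} shows that $T\to\infty$ as $\eps\to0$. For small $\eps$, every stroke of length at least $1$ satisfies $A_w+\kappa\ell\geqslant f$, whatever its diameter. Hence $\gamma$ is good for $w+\kappa$.

Let $2\leqslant t-s\leqslant T/2$ and $d=|\gamma(t)-\gamma(s)|\leqslant a$. Closing $\gamma|_{[s,t-1]}$ by a connecting arc gives a stroke of length between $1$ and $T/2+1$. By Lemma~\ref{L:connect},
$$f\leqslant C(d^2+\theta'f+\kappa)+\kappa(T/2+1)\leqslant Cd^2+\big(1/2+C\theta'+C/T\big)f.$$
Thus $d\geqslant a_1\sqrt f$, for a constant $a_1$ independent of the small numbers $\theta'$ and $\eps$. Since $f$ is small, this bound also holds when $d>a$, and for $1\leqslant t-s\leqslant2$ by \eqref{injective}. We set $r=a_1\theta\sqrt f$ and $\theta'=a_1^2\theta^3/2$. Then $(w,\kappa,\gamma,r)$ is a $\theta$-core for $\eps$ small enough.
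\end{proof}

\subsection{Making a stroke optimal}\label{S:lock}
Let $(w,k,\gamma,r)$ be a $\theta$-core, with potential $u$ and costate $p$. Let $d$ be the distance to $\gamma$ in $\R^m$, and let $U=\{d<r/(3\theta)\}$. For $x\in U$, let $\gamma(\tau(x))$ be the nearest point of $\gamma$, and set
\begin{equation}\label{phi}
\xi=x-\gamma(\tau),\qquad\varphi(x)=p(\tau)\cdot\xi+\int_0^\tau p\cdot\dot\gamma\,{\rm d}t .
\end{equation}
Along arcs, we lift $\tau$ to a real valued function. The function $\varphi$ increases by $A_{w+k}(\gamma)$ at each turn. For an arc $y$ in $U$, we write
$$J(y)=A_{w+k}(y)-[\varphi],\qquad e(y)=\int|\dot y-\dot\gamma(\tau)|^2\,{\rm d}t.$$
Finally, fix a smooth nondecreasing function $\psi$, equal to the identity on $[0,4]$ and constant on $[9,\infty)$. For $0<\eta\leqslant1$, the \emph{penalty} of the core is $V=\eta r^2\psi(d^2/r^2)$.
\begin{lemma}\label{L:tube}
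If $\theta$ is small enough, the following properties hold.
\begin{enumerate}
\item The map $\tau:U\to\R/T\mathbb Z$ is well defined and smooth. The penalty is smooth and $\|V\|_{C^2}\leqslant C\eta$.
\item Every arc $y$ in $U$ satisfies $J(y)\geqslant a\,e(y)-C\int_yd^2$.
\item Between points $x_0,x_1\in U\cap\Sh$ whose lifted coordinates $\tau$ differ by at most $2$, we have $|[u-\varphi]|\leqslant C(d(x_0)^2+d(x_1)^2+\theta r^2)$.
\item Every arc $y$ in $U$ satisfies
\begin{align}
a\,e(y)&\leqslant B_w(y)+C\big(r^2+\max_yd^2\big)(1+\ell(y)),\label{energy}\\
\ell(y)&\leqslant2[\tau]+1+CB_w(y).\label{length}
\end{align}
\item Every arc of length $1$ starting at a point where $d\geqslant2r$ satisfies $B_{w+V}\geqslant a\eta r^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Two nearest points of $x\in U$ are less than $r/\theta$ apart. Their parameters differ by less than $1$, hence by at most $C\theta$ thanks to \eqref{injective}. The function $|x-\gamma(t)|^2$ is strictly convex on such an interval, so the two points coincide. Differentiating $\xi\cdot\dot\gamma(\tau)=0$ gives $\nabla\tau=\dot\gamma(\tau)/(1-\xi\cdot\ddot\gamma(\tau))$. Since $\nabla d^2=2\xi$, the Hessian of $d^2$ is bounded, and the bound on $V$ follows. We also obtain, along any curve $y$ in $U$,
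\begin{equation}\label{taudot}
|\dot\tau|\leqslant2,\qquad|1-\dot\tau|\leqslant C(|\dot y-\dot\gamma(\tau)|^2+d),\qquad|\dot d|\leqslant|\dot y-\dot\gamma(\tau)|.
\end{equation}

2. Consider the function \eqref{EL} for the weight $w+k$. On the unit sphere of $\Delta_{\gamma(t)}$, it exceeds its value at $\dot\gamma(t)$ by $(w+k)|v-\dot\gamma(t)|^2/2$. In a local trivialization of the unit sphere bundle, its derivative in $x$ is Lipschitz and vanishes at $(\gamma(t),\dot\gamma(t))$. For unit vectors $v\in\Delta_x$ and $x$ near $\gamma(t)$, we deduce
$$\Lambda_t(x,v)-\Lambda_t(\gamma(t),\dot\gamma(t))\geqslant a|v-\dot\gamma(t)|^2-C|x-\gamma(t)|^2 .$$
The derivative of $\varphi(y)$ is $p(\tau)\cdot\dot y+(\dot p(\tau)\cdot\xi)\dot\tau$. So the integrand of $J(y)$ equals the left-hand side above, taken at $(t,x,v)=(\tau,y,\dot y)$, plus $(\dot p(\tau)\cdot\xi)(1-\dot\tau)$. This last term is absorbed by \eqref{taudot}, since $d\leqslant\theta$.

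3. By \eqref{expansion}, the values of $u-\varphi$ at $x$ and at $\gamma(\tau(x))$ differ by $O(d^2+\theta r^2)$. Along an arc of $\gamma$ of length at most $2$, we have $[u-\varphi]=-B_w-k\ell=O(\theta r^2)$.

4. We have $B_w=J-k\ell-[u-\varphi]$. Cutting $y$ into arcs of length at most $1$ and using points 2 and 3 gives \eqref{energy}. Then \eqref{taudot} gives $\ell\leqslant[\tau]+CB_w+C\theta(1+\ell)$, whence \eqref{length}.

5. Let $s_1$ be a small constant. If $d\geqslant r$ during the first $s_1$ units of time, then $\int V\geqslant s_1\eta r^2$. Otherwise, a subarc of length at most $s_1$ crosses the region $r\leqslant d\leqslant2r$. By \eqref{taudot}, it satisfies $e\geqslant r^2/s_1$. By \eqref{energy}, it satisfies $B_w\geqslant r^2$ if $s_1$ is small enough.
\end{proof}

\begin{proposition}\label{P:lock}
For every small $\eta>0$, there exist a critical weight $w^*$ with $\|w^*-1\|_{C^2}\leqslant C\eta$ and a stroke on which $A_{w^*}$ vanishes.
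\end{proposition}
\begin{proof}
We take a core from Lemma~\ref{L:core}, with $\theta$ much smaller than $\eta$. All the weights which appear below then satisfy \eqref{range}.

\emph{Step 1: the best stroke with one turn.} Let $w'=w+V$. Let $\mathcal C$ be the set of strokes in $U$ with $[\tau]=T$, and let $k'$ be the infimum of $A_{w'}/\ell$ on $\mathcal C$. Testing with $\gamma$ gives $0\leqslant k'\leqslant\theta r^2/T$. Consider $y\in\mathcal C$ with $A_{w'}(y)/\ell(y)\leqslant\theta r^2/T$. By \eqref{taudot} and \eqref{length}, we have $T/2\leqslant\ell(y)\leqslant3T$. Hence $A_{w'}(y)\leqslant3\theta r^2$, and $y$ lies in $\{d<2r\}$ by point 5 of Lemma~\ref{L:tube}.

By lower semicontinuity of $A_{w'-k'}$, the infimum is attained at such a stroke $\gamma'$. It locally minimizes $A_{w'-k'}$, so it is good for $w'-k'$. By \eqref{energy}, its unit arcs satisfy $e\leqslant Cr^2$. Since the curvatures are bounded, $|\dot\gamma'-\dot\gamma(\tau)|$ is uniformly small, and $\dot\tau\geqslant1/2$ along $\gamma'$. Points of $\gamma'$ whose parameters are at distance at least $2$ are therefore at least $r/\theta-4r$ apart. Together with \eqref{injective}, this shows that $(w',-k',\gamma',r)$ is a $4\theta$-core. Moreover, a stroke which stays within $Cr$ of $\gamma'$ and turns once along it is homotopic to $\gamma'$ in $U$, so it belongs to $\mathcal C$.

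We now drop the primes and rename $4\theta$ as $\theta$. From here on, $T,d,\tau,\varphi,J$ and $V$ refer to the new core $(w,-k,\gamma,r)$. It has two further properties:
\begin{itemize}
\item[(i)] $kT=A_w(\gamma)\in[0,\theta r^2]$, so that $\varphi$ is single valued;
\item[(ii)] $J=A_{w-k}\geqslant0$ on the strokes in $\{d\leqslant Cr\}$ with $[\tau]=T$.
\end{itemize}
We set $w^*=w-k+V$ and $\widehat B=A_{w^*}-[u]=B_w-k\ell+\int V$. Since $A_{w^*}(\gamma)=0$, it remains to prove that $A_{w^*}\geqslant0$ on every stroke.

\emph{Step 2: every arc $y$ in $\{d\leqslant2r\}$ satisfies $\widehat B(y)\geqslant-C\theta r^2$.} By \eqref{length} and (i),
\begin{equation}\label{partial}
B_w(y)-k\ell(y)\geqslant-5\theta r^2\qquad\text{if }[\tau]\leqslant2T.
\end{equation}
We may therefore assume that $\tau$ goes from $0$ to some $\tau_1>2T$ along $y$. For $t\in[0,\tau_1]$, let $s(t)$ be the first time at which $\tau=t$. Given $t\in[0,T)$, set $t_j=t+jT$, and let $n$ be the last index with $t_n\leqslant\tau_1$. We cut $y$ at the times $s(t_j)$ for $j\leqslant n$ and $s(t_j+1)$ for $j<n$. Let $\Xi(t)$ be the sum of the values of $d^2$ at these times and of the integrals of $d^2$ over the short pieces $[s(t_j),s(t_j+1)]$.

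By the area formula, $\int_0^{\tau_1}d^2(y(s(t)))\,{\rm d}t\leqslant\int_yd^2|\dot\tau|\leqslant2\int_yd^2$. Moreover, a given time belongs to $[s(t),s(t+1)]$ for a set of $t$ of measure at most $1$. Hence $\int_0^T\Xi\leqslant5\int_yd^2$, and we can fix $t$ such that
$$\Xi(t)\leqslant\frac5T\int_yd^2\leqslant5\theta\int_yd^2.$$

On each short piece, $J\geqslant-C\int d^2$ by Lemma~\ref{L:tube}. Each long piece $[s(t_j+1),s(t_{j+1})]$ has $[\tau]=T-1$. Let $d_-$ and $d_+$ be the values of $d$ at its ends. By Lemma~\ref{L:connect} and \eqref{phi}, it can be closed by a connecting arc which stays within $Cr$ of $\gamma$ and satisfies $J\leqslant C(d_-^2+d_+^2)$. By (ii), the long piece itself satisfies $J\geqslant-C(d_-^2+d_+^2)$. Summing, we get $J\geqslant-C\Xi(t)$ on $[s(t_0),s(t_n)]$.

The ends of this middle part have the same projection on $\gamma$. By (i) and point 3 of Lemma~\ref{L:tube}, it satisfies
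$$B_w-k\ell=J-[u-\varphi]\geqslant-C\Xi(t)-C\theta r^2.$$
The initial and final parts of $y$ satisfy \eqref{partial}. Since $V=\eta d^2$ along $y$, we conclude that
$$\widehat B(y)\geqslant(\eta-C\theta)\int_yd^2-C\theta r^2\geqslant-C\theta r^2 .$$

\emph{Step 3: conclusion.} Repeat a stroke $y$ indefinitely, and cut it into consecutive blocks. Each block consists of the arc, possibly empty, which lasts until $d\geqslant2r$ for the first time, followed by an arc of length $1$. By Step 2 and point 5 of Lemma~\ref{L:tube}, a complete block satisfies $\widehat B\geqslant a\eta r^2-C\theta r^2\geqslant0$. An incomplete block satisfies $\widehat B\geqslant-C\theta r^2$. So $\widehat B(y|_{[0,s]})$ is bounded below uniformly in $s$. Over $n$ periods it equals $nA_{w^*}(y)$, whence $A_{w^*}(y)\geqslant0$.
\end{proof}

\subsection{Uniqueness and stability}
We can now prove Theorem~\ref{T:periodic}. The quadratic penalty used in the first point is that of \cite{CI}.
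\begin{proof}
1. By Proposition~\ref{P:lock} and the openness of regularity, we may assume that the swimmer is regular and that some stroke $\gamma$ solves Problem~\ref{P3}. We normalize it as before. The periodic extension of $\gamma$ has $B_1=0$, so it is good. By \eqref{expansion}, its costate is the differential of $u$. If $\gamma(s)=\gamma(t)$, then $p(s)=p(t)$, so $t-s$ is a period. Thus $\gamma$ repeats a smooth simple stroke $\Gamma$, of length $T$.

Let $V$ be a smooth function, equal to $d^2$ near $\Gamma$ and positive outside $\Gamma$, where $d$ is the distance to $\Gamma$. For small $\eta>0$, the weight $w=1+\eta V$ is critical, the metric $w^2\g$ is regular, and
\begin{equation}\label{growth}
B_w(y)=B_1(y)+\eta\int_yV .
\end{equation}

Let $y$ be an optimal gait of $w^2\g$. Its arcs have bounded reduced excess, so $d(y(t))\to0$ as $t\to\pm\infty$ by \eqref{growth}. We can join $y(-t)$ to $y(t)$ by a short arc, an arc of $\gamma$ and another short arc. The reduced excess of this competitor tends to $0$, so $B_w$ vanishes along $y$. By \eqref{growth}, $y=\gamma\circ\tau$ for some function $\tau$, and $0=B_1(y)=\int(1-\dot\tau)$. Hence $y$ is a translate of $\gamma$.

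Suppose that the periodic orbit $(\gamma,p)$ of $H_w$ is not hyperbolic. Define $\tau$, $\varphi$ and $J$ near $\Gamma$ as in Subsection~\ref{S:lock}, with $k=0$, and parameterize the nearby orbits of the level $H_w=0$ by $\tau$. The linearized Poincar\'e map has an eigenvalue of modulus one. So there is a family of such orbits $(y_\alpha,p_\alpha)$, equal to $(\gamma,p)$ for $\alpha=0$, whose derivative $(\zeta,\pi)$ at $\alpha=0$ is bounded above and away from zero for $\tau\geqslant0$.

Fix $n$ and restrict these orbits to $1\leqslant\tau\leqslant nT$. The first variation formula gives
$$\frac{\rm d}{{\rm d}\alpha}J(y_\alpha)=\big[(p_\alpha-\nabla\varphi(y_\alpha))\cdot\partial_\alpha y_\alpha\big].$$
Since $p=\nabla\varphi$ on $\Gamma$ and $J(\gamma)=0$, we get $J(y_\alpha)\leqslant C\alpha^2+o(\alpha^2)$, with $C$ independent of $n$. Closing $y_\alpha$ by a connecting arc gives a stroke whose excess satisfies a bound of the same form. Using \eqref{growth} and letting $\alpha\to0$, we find $\eta\int_1^{nT}|\zeta|^2\leqslant C$. So $\zeta$ is square integrable. A limit of translates of $(\zeta,\pi)$ by multiples of $T$ is then a nonzero solution of the linearized equations of the form $(0,\pi_\infty)$. Linearizing the criticality condition for \eqref{EL} shows that $\pi_\infty$ is an abnormal lift of $\gamma$. This contradicts regularity.

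2. Let $(\g_n,\Lf_n)$ converge in $C^2$ to the data of a stably periodic swimmer. For large $n$ they are regular, and their optimal gaits are normal by Lemma~\ref{L:uniform}. By Lemma~\ref{L:compact}, any sequence of these gaits subconverges in $H^1_{\rm loc}$ to a translate of $\gamma$. The costates converge too, since they are determined by the right inverse of ${\rm d}E$. As the set of gaits is invariant under translation, for large $n$ their lifts stay at all times in a prescribed neighborhood of the hyperbolic orbit. The Poincar\'e maps on the zero levels converge in $C^1$. By the persistence and local maximality of hyperbolic fixed points, the only orbit with this property is the hyperbolic continuation of $(\gamma,p)$. Its projection is a simple stroke.

3. By time reversal we may assume that $\delta\geqslant0$. By Lemma~\ref{L:compact} and the uniqueness of the gait, there exist $R',\eps'>0$ such that the midpoint of every arc of length $2R'$ with $B_1\leqslant\eps'$ lies within $\eps$ of $\Gamma$. A minimizer of Problem~\ref{P1} has $B_1\leqslant C$ by Lemma~\ref{L:potential}. By Fubini's theorem, the times at which it is farther than $\eps$ from $\Gamma$ form a set of measure at most $2R'(1+C/\eps')$.
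\end{proof}

\section{Examples}\label{S:examples}
\subsection{Tame constraints}
\begin{proposition}\label{P:tame}
A constraint on a closed manifold is tame in each of the following cases:
\begin{enumerate}
\item $\Delta+[\Delta,\Delta]=T\Sh$;
\item $\Delta$ has codimension one;
\item at every point, $T\Sh$ is spanned by $\Delta$ and by the values of vector fields $Y$ on $\Sh$ such that $[Y,\Delta]\subset\Delta$, as happens for a principal connection;
\item $\Delta$ has rank between $2$ and $N-1$ and belongs to a certain $C^\infty$ open and dense set of distributions of that rank.
\end{enumerate}
\end{proposition}
\begin{proof}
In the first case there is no Goh lift. In the second, the abnormal lifts of a curve are proportional to each other, so \eqref{tame} holds with $K=1$. In the third, $\lambda\cdot Y$ is constant along every abnormal lift $\lambda$. Finitely many fields $Y$ suffice, and $|\lambda|$ is comparable to $\max_Y|\lambda\cdot Y|$, whence \eqref{tame}. In the fourth case the lifts are again proportional, by the theorem of Chitour, Jean and Tr\'elat recalled in Appendix~\ref{A}.
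\end{proof}
The last case and Theorem~\ref{T:periodic} answer the first question of the introduction for closed shape manifolds of any dimension. For a generic constraint of any rank at least two, and a $C^2$ generic metric, the best way for a controllable swimmer to travel far is to repeat one simple stroke.

\subsection{Swimmers that can turn}
Consider a driftless swimmer in $\R^2$ or $\R^3$ whose internal shape $q$ ranges over a closed manifold $\Sigma$. Its orientation $O\in G$, where $G=SO(2)$ or $SO(3)$, and its position $\mathbf r$ obey
$$\dot O=O\,\omega_q(\dot q),\qquad\dot{\mathbf r}=O\,\mathbf v_q(\dot q),$$
where the 1-forms $\omega$ and $\mathbf v$ are determined by the fluid. We are interested in the progress along a fixed direction $\mathbf E_1$. We take $\Sh=\Sigma\times G$, the first equation as the constraint, and $\Lf=\mathbf E_1\cdot O\mathbf v$.

This constraint is invariant under the left translations of $G$. It is therefore tame by the third case of Proposition~\ref{P:tame}, whatever the body and however degenerate the curvature of $\omega$. If Hypothesis~\ref{H1} holds, Theorem~\ref{T:normal} applies to the physical metric, with no perturbation. The search for uniformly recurrent optimal gaits can thus be restricted to the trajectories of the Hamiltonian \eqref{Ham}. Theorems~\ref{T:regular} and \ref{T:periodic} apply as well, but the conformal factors they provide may depend on $O$.

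\addcontentsline{toc}{section}{References}
\begin{thebibliography}{99}
\bibitem{AL} A. Agrachev and P. Lee. Continuity of optimal control costs and its application to weak KAM theory. \emph{Calc. Var. Partial Differential Equations} 39, 2010.
\bibitem{AS} A. Agrachev and Yu. Sachkov. \emph{Control Theory from the Geometric Viewpoint}. Springer, 2004.
\bibitem{ASa} A. Agrachev and A. Sarychev. Sub-Riemannian metrics: minimality of abnormal geodesics versus subanalyticity. \emph{ESAIM Control Optim. Calc. Var.} 4, 1999.
\bibitem{BM} B. Bonnard and C. Mendico. Singular Aubry--Mather sets for a homogeneous single-input control system. arXiv:2610.24145.
\bibitem{BQ} X. Bressaud and A. Quas. Rate of approximation of minimizing measures. \emph{Nonlinearity} 20, 2007.
\bibitem{Bu} D. Burago. Periodic metrics. \emph{Adv. Soviet Math.} 9, 1992.
\bibitem{CM} P. Cannarsa and C. Mendico. Aubry set for sub-Riemannian control systems. arXiv:2204.12544.
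\bibitem{CGM} T. Chambrion, L. Giraldi and A. Munnier. Optimal strokes for driftless swimmers: a general geometric approach. arXiv:1404.0776.
\bibitem{CJT} Y. Chitour, F. Jean and E. Tr\'elat. Genericity results for singular curves. \emph{J. Differential Geom.} 73, 2006.
\bibitem{Co} G. Contreras. Proof of the $C^2$ Ma\~n\'e's conjecture on surfaces. arXiv:2408.01009.
\bibitem{CFR} G. Contreras, A. Figalli and L. Rifford. Generic hyperbolicity of Aubry sets on surfaces. \emph{Invent. Math.} 200, 2015.
\bibitem{CI} G. Contreras and R. Iturriaga. Convex Hamiltonians without conjugate points. \emph{Ergodic Theory Dynam. Systems} 19, 1999.
\bibitem{FR} A. Figalli and L. Rifford. Closing Aubry sets II. \emph{Comm. Pure Appl. Math.} 68, 2015.
\bibitem{GJ} L. Giraldi and F. Jean. Periodical body deformations are optimal strategies for locomotion. \emph{SIAM J. Control Optim.} 58, 2020.
\bibitem{HLMXZ} W. Huang, Z. Lian, X. Ma, L. Xu and Y. Zhang. Ergodic optimization theory for a class of typical maps. arXiv:1904.01915.
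\bibitem{KPP} M. Keller, Y. Pinchover and F. Pogorzelski. Optimal Hardy inequalities for Schr\"odinger operators on graphs. \emph{Comm. Math. Phys.} 358, 2018.
\bibitem{LS} W. Liu and H. Sussmann. Shortest paths for sub-Riemannian metrics on rank-two distributions. \emph{Mem. Amer. Math. Soc.} 118, 1995.
\bibitem{Mane} R. Ma\~n\'e. Generic properties and problems of minimizing measures of Lagrangian systems. \emph{Nonlinearity} 9, 1996.
\bibitem{Mather} J. Mather. Action minimizing invariant measures for positive definite Lagrangian systems. \emph{Math. Z.} 207, 1991.
\bibitem{Mo} R. Montgomery. Abnormal minimizers. \emph{SIAM J. Control Optim.} 32, 1994.
\bibitem{QS} A. Quas and J. Siefken. Ergodic optimization of super-continuous functions on shift spaces. \emph{Ergodic Theory Dynam. Systems} 32, 2012.
\bibitem{C2} $C^2$-generic periodicity and hyperbolicity of Aubry sets. Preprint, arXiv:2612.20702, 2026.
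\end{thebibliography}

\appendix
\section{A Brief Survey of Singular Curves}\label{A}
\subsection{The endpoint map}
Let $\Pi(x)$ be the orthogonal projection of $\R^m$ onto $\Delta_x$. For $x\in\Sh$ and $v\in L^\infty([0,R],\R^m)$, let $y$ solve $\dot y=\Pi(y)v$ with $y(0)=x$, and set $E(x,v)=y(R)$. An arc $\gamma$ corresponds to the control $v=\dot\gamma$. The maps $E$, $\delta$ and $A_w$ are of class $C^2$ on a uniform neighborhood of $(\gamma(0),\dot\gamma)$, with bounds depending only on the swimmer, on $R$ and on $\|w\|_{C^2}$.

For any collection of these maps, the differential with respect to $v$ has the form $\nu\mapsto\int\mathsf K(t)\nu(t)\,{\rm d}t$. The kernel $\mathsf K$ is bounded. As an element of $L^2$, it depends continuously on the unit speed arc $\gamma\in H^1$, and on the metric and the 1-form in the $C^1$ topology. The \emph{Gram matrix} is $\mathsf G=\int\mathsf K\mathsf K^{\mathsf T}$. It is invertible on the image of the differential, where $\mathsf K^{\mathsf T}\mathsf G^{-1}$ is a right inverse with values in $L^\infty$. We always apply the implicit function theorem on the finite dimensional range of this right inverse.

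\subsection{Multipliers}
The covectors which annihilate the image of ${\rm d}E$ are the final values of the abnormal lifts. The same holds for $(E,\delta)$ and the abnormal lifts in $\M$. The covectors $p$ such that $p\cdot{\rm d}E={\rm d}A_w$ are the final values of the costates. A local minimizer along which ${\rm d}E$ is onto is therefore normal. We use two deeper results.
\begin{theorem}[Goh condition, \cite{ASa} and {\cite[Chapter 20]{AS}}]
A minimizer of $A_w$ which is not a normal extremal has a Goh lift.
\end{theorem}
This is often stated for the length, but the form of the cost plays no role. The map $(E,A_w)$ is not open at a minimizer, so by the second order open mapping theorem, some nonzero multiplier has a Hessian of finite index. If the arc is not normal, this multiplier has no cost component. Its Hessian is then that of $E$, restricted to a subspace of finite codimension, and the finiteness of the index implies the Goh condition.
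\begin{theorem}[Chitour, Jean and Tr\'elat \cite{CJT}]
Among the smooth distributions of a given rank between $2$ and $N-1$, there is a set, open and dense for the $C^\infty$ topology, for which the abnormal lifts of every nonconstant arc form a space of dimension at most one.
\end{theorem}

\end{document}
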